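# Private Empirical Risk Minimization with Instance-Optimal Population Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassily, Feldman, Talwar and Thakurta showed that, for convex Lipschitz losses on a Euclidean ball, the optimal excess population loss under differential privacy (DP) is essentially the larger of the non-private rate and the private empirical rate. Their proof, like those of its extensions, relies on an algorithm designed to generalize.

We show that privacy alone produces this behavior, for every algorithm, every bounded loss and every data distribution. For $\epsilon\le1$, the excess population loss of any $(\epsilon,\delta)$-DP algorithm at a distribution $\mathcal D$ is at most five times its excess empirical loss, plus $O(\log n)$ times a local minimax risk, plus $O(\delta\log n+n^{-10})$. The local minimax risk is that of the best non-private learner that is told $\mathcal D$ in advance up to a constant factor. Neither convexity nor uniform convergence is assumed. When the benchmark is the distribution-free minimax risk, we remove the logarithm and obtain the optimal dependence on large $\epsilon$.

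## 1 Introduction

A learning algorithm receives a sample $S$ of $n$ independent examples from a distribution $\mathcal D$ and seeks a hypothesis $w$ with small population loss $\mathcal L(w;\mathcal D)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$. Many private algorithms are built for empirical risk minimization (ERM), which targets the average loss on $S$. We ask what such an algorithm guarantees on the population.

There are two general answers, and both lose polynomial factors. Uniform convergence already fails for convex losses in high dimension [SSSS10, Fel16]. Privacy itself bounds the expected generalization gap of a $[0,1]$-valued loss by
$$e^\epsilon-1+\delta \tag{1}$$
(see [DFH+15, BNS+16]), which is of no use at constant $\epsilon$. Shrinking $\epsilon$ to make it useful increases the empirical loss. For stochastic convex optimization (SCO) in dimension $d=n$, this trade-off gives the rate $n^{-1/4}$ [BST14].

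Bassily, Feldman, Talwar and Thakurta [BFTT19] obtained the optimal rate $1/\sqrt n+\sqrt{d\log(1/\delta)}/(\epsilon n)$ by tuning private algorithms so that they are also uniformly stable. The two terms are the non-private rate and the private ERM rate. Later work reached similar conclusions for other algorithms, norms and moment assumptions, each time through a stability, localization or one-pass argument suited to the setting [FKT20, BFGT20, AFKT21, BGN21, GLL22, Low26]. This leaves open why the two costs keep separating, and whether the additional algorithm design is needed.

### 1.1 Our contribution

Write $\Delta\mathcal L$ and $\Delta\widehat{\mathcal L}$ for the expected excess population and empirical losses. Let $R(\mathcal P;N)$ be the non-private minimax excess loss over a family of distributions $\mathcal P$, given $N$ examples. Let $\mathcal N_a(\mathcal D)$ be the family of distributions $P$ with $\mathcal D/a\le P\le a\mathcal D$.

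Our main result (Theorem 3.1) implies that for every loss with values in $[0,1]$, every $(\epsilon,\delta)$-DP algorithm $\mathcal A$ with $\epsilon\le1$, and every $\mathcal D$,
$$\Delta\mathcal L(\mathcal A;\mathcal D)\le 5\,\Delta\widehat{\mathcal L}(\mathcal A;\mathcal D)+O(\log n)\Big(R\big(\mathcal N_6(\mathcal D);\lfloor n/37\rfloor\big)+\delta\Big)+n^{-10}. \tag{2}$$
The competitor on the right has no privacy constraint and knows the probability of every event up to a constant factor. The algorithm on the left knows nothing about $\mathcal D$ and is run unchanged. So a private algorithm with small excess empirical loss is nearly locally minimax at all distributions at once.

The full theorem covers all $\epsilon>0$ and refines (1). The factor $e^\epsilon-1$ now multiplies the excess empirical loss and the local minimax risk, where (1) has the range of the loss.

Our second result (Theorem 4.1) removes the logarithm when the benchmark is the distribution-free minimax risk $R(n)$. For a universal constant $C$,
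$$\Delta\mathcal L(\mathcal A;\mathcal D)\le Ce^\epsilon\big(\Delta\widehat{\mathcal L}(\mathcal A;\mathcal D)+R(n)\big)+4\delta. \tag{3}$$

Section 5 gives consequences. Every optimal private ERM algorithm for convex Lipschitz losses is already optimal for private SCO, and it adapts to the curvature and gradient moments of the population. The two-term upper bound of [BFTT19] extends, up to a logarithm, to every statistical model whose non-private rate is unaffected by bounded reweighting. Appendix B shows that the reweighting cannot be omitted, and that the factor $e^\epsilon$ in (3) is necessary even for the best private algorithm.

All bounds are in expectation. We do not know whether the logarithm in (2) is needed, and the constant in (3) is very large.

**Techniques.** Condition a random training example on the output of $\mathcal A$. By privacy, its law is a bounded reweighting of $\mathcal D$, so we can extrapolate further in the same direction and still have a probability distribution. If $\mathcal A$ overfits, the optimal loss under this extrapolated distribution is far below the optimal loss under $\mathcal D$. We then draw a fresh sample from the extrapolated distribution, condition on that sample instead, and repeat. An information inequality shows that the distributions return to $\mathcal D$ geometrically fast. A good non-private learner certifies that the optimal loss rises only slightly in each round. It therefore cannot have been low at the start.

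**Related work.** The closest work we know is by Wang, Lei and Fienberg [WLF16]. They show that a bounded problem is privately learnable exactly when it has a private asymptotic empirical risk minimizer. They subsample to make $\epsilon$ vanish and then apply (1), which changes the algorithm and does not preserve rates. The idea of running a hypothetical learner on an auxiliary distribution goes back to Shalev-Shwartz et al. [SSSS10].

Our starting point was the analysis of convex ERM by Carmon, Livni and Yehudayoff [CLY23]. They compare empirical and population excess losses multiplicatively, using the nonnegativity of Bregman divergences. Multiplicative generalization bounds for private algorithms appear in [FS17]. General losses have no Bregman divergence, and our extrapolation argument takes its place.

We also use the posterior view of generalization [JLN+20], single-example mutual information [BZV20], a biased version of the supersample of [SZ20], and a variant of offset Rademacher complexity [LRS15]. The comparison inequality in Section 4 follows from the Bernoulli theorem [BL14] by the tensorization method of Liu and van Handel [Liu25, vH25]. Related convex-order results appear in [WD26], and we claim no novelty for that step.

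## 2 Preliminaries

**Notation.** A learning problem consists of a hypothesis set $\mathcal W$, a data domain $\mathcal Z$ and a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. We assume that the spaces are standard Borel and that the infima and suprema below are measurable. All algorithms may be randomized, and learners output elements of $\mathcal W$.

For a signed measure $Q$ of total mass one, let
$$\mathcal L(w;Q)=\int\ell(w,z)\,dQ(z),\qquad \phi(Q)=\inf_w\mathcal L(w;Q).$$
Write $\|Q-Q'\|=\sup_E|Q(E)-Q'(E)|$. Both $\mathcal L(w;\cdot)$ and $\phi$ are $1$-Lipschitz in this distance. The empirical loss on $S=(z_1,\dots,z_n)$ is $\widehat{\mathcal L}(w;S)=\frac1n\sum_i\ell(w,z_i)$. For $S\sim\mathcal D^n$, define
$$\begin{aligned}
\Delta\mathcal L(\mathcal A;\mathcal D)&=\mathbb E\,\mathcal L(\mathcal A(S);\mathcal D)-\phi(\mathcal D),\\
\Delta\widehat{\mathcal L}(\mathcal A;\mathcal D)&=\mathbb E\big[\widehat{\mathcal L}(\mathcal A(S);S)-\inf_w\widehat{\mathcal L}(w;S)\big],\\
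\Gamma(\mathcal A;\mathcal D)&=\mathbb E\big[\mathcal L(\mathcal A(S);\mathcal D)-\widehat{\mathcal L}(\mathcal A(S);S)\big].
\end{aligned}$$
We omit the arguments when they are clear. Since $\mathbb E\inf_w\widehat{\mathcal L}(w;S)\le\phi(\mathcal D)$,
$$\Delta\mathcal L\le\Delta\widehat{\mathcal L}+\Gamma. \tag{4}$$

**Minimax risk.** Let $R(\mathcal P;N)=\inf_{\mathcal B}\sup_{P\in\mathcal P}\Delta\mathcal L(\mathcal B;P)$, where $\mathcal B$ ranges over all learners that use $N$ examples. This is nonincreasing in $N$. We write $R(N)$ when $\mathcal P$ contains all distributions.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$, whenever $S'$ is obtained from $S$ by replacing one entry. Post-processing preserves this property.

We use natural logarithms and write $I(\cdot\,;\cdot)$ for mutual information.

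## 3 Instance-Optimal Generalization via Extrapolation

**Theorem 3.1 (Generalization gap of private algorithms).** Let $\mathcal A$ be $(\epsilon,\delta)$-DP on $n$ examples, with $\epsilon>0$. Let $\mathcal D$ be any distribution and $k\ge1$ any integer. Set
$$\kappa=2(e^\epsilon-1),\qquad N=\Big\lfloor\frac{\kappa^2\,n}{8e^\epsilon(1+\kappa)^2}\Big\rfloor,\qquad \rho=k\,R\big(\mathcal N_{2e^\epsilon}(\mathcal D);N\big)+e^\epsilon2^{-k}.$$
Then
$$-\kappa\,(\Delta\mathcal L+\rho)-12ke^\epsilon\delta\ \le\ \Gamma\ \le\ \kappa\,(\Delta\widehat{\mathcal L}+\rho)+12ke^\epsilon\delta .$$

For small $\epsilon$ we have $\kappa\approx2\epsilon$ and $N\approx\epsilon^2n/2$. An algorithm that is private with $\epsilon\le1$ is also private with $\epsilon=1$, where $\kappa<3.44$ and $N\ge\lfloor n/37\rfloor$. Together with (4), this gives the following bound. Inequality (2) is the case $k=\Theta(\log n)$.

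**Corollary 3.2 (Excess population loss).** If $\mathcal A$ is $(1,\delta)$-DP, then for every $\mathcal D$ and $k\ge1$,
$$\Delta\mathcal L\le5\,\Delta\widehat{\mathcal L}+4k\,R\big(\mathcal N_6(\mathcal D);\lfloor n/37\rfloor\big)+10\cdot2^{-k}+33k\delta .$$

The proof of the theorem needs one lemma. Throughout this section, $S\sim\mathcal D^n$, and $z_*$ is the entry of $S$ at an independent uniform index.

**Lemma 3.3.** Let $Y$ be the output of an $(\epsilon,\delta)$-DP algorithm on $S$, and let $Q_Y$ be the law of $z_*$ given $Y$. There is a distribution $\widetilde Q_Y=(1+b_Y)\mathcal D\in\mathcal N_{e^\epsilon}(\mathcal D)$, determined by $Y$, such that
$$\mathbb E\|Q_Y-\widetilde Q_Y\|\le2\delta\qquad\text{and}\qquad \mathbb E\int b_Y^2\,d\mathcal D\le\frac{2e^\epsilon}{n}\,I(S;Y).$$

*Proof.* Let $z'\sim\mathcal D$ be independent of $(S,Y)$. Exchanging $z_i$ with $z'$ and applying privacy gives, for every event $E$,
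$$\Pr[(z_i,Y)\in E]\le e^\epsilon\Pr[(z',Y)\in E]+\delta,$$
and the same inequality holds with the two probabilities interchanged. Averaging over $i$ gives both inequalities for $z_*$. Hence the quantities
$$u=(Q_Y-e^\epsilon\mathcal D)_+(\mathcal Z),\qquad v=(e^{-\epsilon}\mathcal D-Q_Y)_+(\mathcal Z)$$
satisfy $\mathbb Eu\le\delta$ and $\mathbb Ev\le\delta$.

Let $Q_Y-\mathcal D=\mu_+-\mu_-$ be the Jordan decomposition. The two parts have the same mass $\tau$. Replace $\mu_+$ by $\min\{\mu_+,(e^\epsilon-1)\mathcal D\}$, and replace $\mu_-$ by $\min\{\mu_-,(1-e^{-\epsilon})\mathcal D\}$. Their masses become $\tau-u$ and $\tau-v$. Scale the heavier one down until the masses agree, and let $\widetilde Q_Y$ be $\mathcal D$ plus the resulting difference. Then $\widetilde Q_Y\in\mathcal N_{e^\epsilon}(\mathcal D)$ and $\|Q_Y-\widetilde Q_Y\|=\max\{u,v\}$. This proves the first claim.

For the second claim we may assume $I(S;Y)<\infty$. By convexity of relative entropy and independence of the entries of $S$,
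$$\mathbb E\,\mathrm{KL}(Q_Y\,\|\,\mathcal D)=I(z_*;Y)\le\frac1n\sum_iI(z_i;Y)\le\frac1nI(S;Y).$$
In particular, almost surely $Q_Y=(1+f)\mathcal D$ for some function $f$. Then $\mathrm{KL}(Q_Y\|\mathcal D)=\int\psi(f)\,d\mathcal D$, where $\psi(x)=(1+x)\log(1+x)-x$. By construction $b_Y$ lies between $0$ and $f$ pointwise, so $\psi(f)\ge\psi(b_Y)$. Finally, $\psi(0)=\psi'(0)=0$ and $\psi''\ge e^{-\epsilon}$ on $(-1,e^\epsilon-1]$. Thus $\psi(b_Y)\ge b_Y^2/(2e^\epsilon)$. ∎

### Proof of Theorem 3.1

Fix $\lambda\in\{1+1/\kappa,\,-1/\kappa\}$. For either choice,
$$e^{-\epsilon}-1\le b\le e^\epsilon-1\quad\Longrightarrow\quad \tfrac12e^{-\epsilon}\le1+\lambda b\le e^\epsilon+\tfrac12. \tag{5}$$

We construct a Markov chain $S\to Y_0\to Y_1\to\cdots\to Y_k$, starting from $Y_0=\mathcal A(S)$. Given $Y_j$, let $Q_j$ and $\widetilde Q_j=(1+b_j)\mathcal D$ be as in Lemma 3.3, and put
$$M_j=\mathcal D+\lambda(Q_j-\mathcal D),\qquad P_j=(1+\lambda b_j)\mathcal D .$$
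Here $M_j$ is a signed measure of mass one. By (5), $P_j$ is a distribution in $\mathcal N_{2e^\epsilon}(\mathcal D)$. Let $Y_{j+1}$ consist of $N$ fresh independent draws from $P_j$.

With $\mathcal A$ and $\mathcal D$ fixed, each $Y_j$ is a post-processing of $\mathcal A(S)$. So the lemma applies at every step, and
$$\mathbb E\|M_j-P_j\|\le2|\lambda|\delta. \tag{6}$$

**The chain returns to $\mathcal D$.** Let $\chi_j=\mathbb E\int b_j^2\,d\mathcal D$. Data processing and the inequality $\mathrm{KL}\le\chi^2$ give
$$I(S;Y_{j+1})\le I(Y_j;Y_{j+1})\le\mathbb E\,\mathrm{KL}(P_j^N\,\|\,\mathcal D^N)\le N\lambda^2\chi_j .$$
By Lemma 3.3 and the choice of $N$,
$$\chi_{j+1}\le\frac{2e^\epsilon\lambda^2N}{n}\,\chi_j\le\frac{\chi_j}4 .$$
Since $|b_0|\le\kappa/2$, we get $\mathbb E\|P_k-\mathcal D\|\le\frac12|\lambda|\sqrt{\chi_k}\le\frac14|\lambda|\kappa2^{-k}$. With (6), this yields
$$\mathbb E\,\phi(M_k)\ge\phi(\mathcal D)-|\lambda|\big(2\delta+\tfrac14\kappa2^{-k}\big). \tag{7}$$

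**Each step raises the optimal loss only slightly.** Take any $r>R(\mathcal N_{2e^\epsilon}(\mathcal D);N)$. Let $\mathcal B$ be a learner whose excess loss is at most $r$ throughout this neighborhood. Given $Y_j$, the input $Y_{j+1}$ is an i.i.d. sample from $P_j$, so
$$\mathbb E\big[\mathcal L(\mathcal B(Y_{j+1});P_j)-\phi(P_j)\big]\le r.$$
By (6), replacing $P_j$ with $M_j$ in both terms costs at most $4|\lambda|\delta$.

The Markov property gives $\mathbb E[Q_j\mid Y_{j+1}]=Q_{j+1}$, and hence $\mathbb E[M_j\mid Y_{j+1}]=M_{j+1}$. Since $\mathcal L$ is linear in the measure,
$$\mathbb E\,\mathcal L(\mathcal B(Y_{j+1});M_j)=\mathbb E\,\mathcal L(\mathcal B(Y_{j+1});M_{j+1})\ge\mathbb E\,\phi(M_{j+1}).$$
Therefore
$$\mathbb E\,\phi(M_{j+1})\le\mathbb E\,\phi(M_j)+r+4|\lambda|\delta. \tag{8}$$

**The start of the chain measures the gap.** By the definition of $Q_0$,
$$\mathbb E\,\mathcal L(Y_0;Q_0)=\mathbb E\,\ell(Y_0,z_*)=\mathbb E\,\widehat{\mathcal L}(Y_0;S).$$
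Thus
$$\mathbb E\,\phi(M_0)\le\mathbb E\,\mathcal L(Y_0;M_0)=\phi(\mathcal D)+\Delta\mathcal L-\lambda\Gamma. \tag{9}$$

Sum (8) over $j<k$, combine with (7) and (9), and let $r$ decrease to the minimax risk. We obtain
$$\lambda\Gamma\le\Delta\mathcal L+k\,R\big(\mathcal N_{2e^\epsilon}(\mathcal D);N\big)+|\lambda|\big(6k\delta+\tfrac14\kappa2^{-k}\big).$$
For $\lambda=1+1/\kappa$, apply (4), subtract $\Gamma$ and multiply by $\kappa$. Since $\kappa\lambda\le2e^\epsilon$, this gives the upper bound. For $\lambda=-1/\kappa$, multiplying by $\kappa$ gives the lower bound. ∎

## 4 Removing the Logarithm via Bernoulli Processes

We now compare with learners that have a guarantee on all distributions. The guarantee may still depend on the distribution.

**Theorem 4.1 (Constant-factor bound).** There is a universal constant $C$ with the following property. Let $g:\mathcal Z\to[0,\infty)$. Suppose that some learner $\mathcal B$ using $n$ examples satisfies $\Delta\mathcal L(\mathcal B;P)\le\mathbb E_Pg$ for every finitely supported $P$. Then every $(\epsilon,\delta)$-DP algorithm $\mathcal A$ on $n$ examples satisfies, for every $\mathcal D$,
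$$\Gamma(\mathcal A;\mathcal D)\le Ce^\epsilon\big(\Delta\widehat{\mathcal L}(\mathcal A;\mathcal D)+\mathbb E_{\mathcal D}\,g\big)+4\delta .$$

Taking $g$ constant and using (4) gives (3). Moment and small-loss guarantees of the form $\sqrt{\mathbb E_Ph}$ are also covered, because $\sqrt x=\inf_{a>0}(a+x/a)/2$.

For a dataset $T=(z_1,\dots,z_n)$ and $x\in\mathbb R^n$, define
$$F_T(x)=\sup_w\Big\{\frac1n\sum_ix_i\,\ell(w,z_i)-\Big(\widehat{\mathcal L}(w;T)-\inf_{w'}\widehat{\mathcal L}(w';T)\Big)\Big\}.$$
Let $\sigma$ be uniform on $\{\pm1\}^n$, and fix $\theta=(\log2)/400$. The first lemma shows that no learner can beat the offset Rademacher average $\mathbb E\,F_T(\theta\sigma)$ by more than a factor of two.

**Lemma 4.2.** Under the hypothesis of Theorem 4.1, every $T\in\mathcal Z^n$ satisfies $\mathbb E\,F_T(\theta\sigma)\le\frac2n\sum_ig(z_i)$.

*Proof.* List each entry of $T$ exactly $400$ times, obtaining $y_1,\dots,y_m$ with $m=400n$. The function
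$$\Phi(x)=\inf_w\frac1m\sum_jx_j\,\ell(w,y_j)$$
is concave and positively homogeneous. For a random vector $X$ whose mean is the all-ones vector $\mathbf 1$, let $J(X)=\Phi(\mathbf 1)-\mathbb E\,\Phi(X)\ge0$. By Jensen's inequality, replacing $X$ with a conditional expectation cannot increase $J$.

Let $\gamma_1,\dots,\gamma_m$ be independent exponential variables of mean one, and put $G=J(\gamma)$. For one copy $j$ of each entry of $T$, reveal whether $\gamma_j$ exceeds its median $\log2$. The conditional mean of that coordinate is $1\pm\log2$ with a uniform sign, and the other coordinates keep mean one. Hence
$$\mathbb E\,F_T(\theta\sigma)\le G. \tag{10}$$

Let $p=\gamma/\sum_j\gamma_j$, and let $P$ put mass $p_j$ on $y_j$. The vector $p$ is uniform on the simplex and independent of $\sum_j\gamma_j$. By homogeneity, $\mathbb E\,\phi(P)=\mathbb E\,\Phi(\gamma)$.

After observing $t$ indices drawn from $p$, with count vector $c$, the posterior mean of $p$ is $\bar p_t=(\mathbf 1+c)/(m+t)$. The numbers $J_t=J(m\bar p_t)$ are nonnegative and nondecreasing, since $(\bar p_t)$ is a martingale. Given $n$ indices, every hypothesis has posterior expected loss at least $\Phi(m\bar p_n)$. Therefore
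$$G-J_n\le\mathbb E\,\Delta\mathcal L(\mathcal B;P)\le\frac1n\sum_ig(z_i). \tag{11}$$
By (10) and (11), it remains to show that $J_n\le G/2$.

Let $\beta=1/(e^4-1)$. Given $\gamma$, draw independent counts $K_j\sim\mathrm{Poisson}(\beta\gamma_j)$. Put $X=(\mathbf 1+K)/(1+\beta)$. We bound $J(X)$ from both sides.

Unconditionally, the $K_j$ are independent and $\Pr[K_j\ge t]=e^{-4t}$ for integers $t\ge0$. This is also the law of $\lfloor\gamma_j/4\rfloor$. By memorylessness,
$$\mathbb E\big[\gamma_j\,\big|\,\lfloor\gamma_j/4\rfloor\big]=1+4\big(\lfloor\gamma_j/4\rfloor-\beta\big).$$
So $X'=\mathbf 1+4(K-\beta\mathbf 1)$ satisfies $J(X')\le G$. Since $X-\mathbf 1=(X'-\mathbf 1)/(4+4\beta)$, concavity gives $J(X)\le G/4$.

The total $|K|=\sum_jK_j$ is independent of $p$. Given $|K|=t$, the vector $K$ is distributed as the count vector of $t$ draws from $p$. The factor $(m+|K|)/(m+m\beta)$ has mean one, so homogeneity gives
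$$J(X)=\mathbb E\Big[\frac{m+|K|}{m(1+\beta)}\,J_{|K|}\Big]\ge\frac{\Pr[|K|\ge n]}{1+\beta}\,J_n .$$
Now $|K|$ has mean $m\beta>7.4n$ and variance $m\beta(1+\beta)<7.7n$. Chebyshev's inequality gives $\Pr[|K|\ge n]\ge0.8$. Hence $J_n\le2J(X)\le G/2$. ∎

Call a random vector $X$ *$s$-subgaussian* if $\mathbb E\,e^{\langle u,X\rangle}\le e^{s^2\|u\|_2^2/2}$ for all $u$. The next lemma is proved in Appendix A.

**Lemma 4.3.** There is a universal constant $C_0\ge1$ such that, for every $T\in\mathcal Z^n$ and every bounded $s$-subgaussian vector $X$ in $\mathbb R^n$,
$$\mathbb E\,F_T(X)\le\mathbb E\,F_T(C_0s\,\sigma)+\frac1n\sum_i\mathbb E\,(|X_i|-s)_+ .$$

### Proof of Theorem 4.1

We may assume $\Gamma\ge0$. Set
$$r=\frac{\theta}{4C_0},\qquad q_0=r^2e^{-2/r^2},\qquad q=q_0e^{-\epsilon}.$$
Then $2qe^\epsilon\le r$ and $q\le1/2$.

Draw $T=(z_i)$ and $T'=(z_i')$ independently from $\mathcal D^n$, and draw independent bits $\xi_i\sim\mathrm{Bernoulli}(q)$. Form $S$ from $T$ by replacing $z_i$ with $z_i'$ whenever $\xi_i=1$. Let $w=\mathcal A(S)$.

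The sample $S$ has law $\mathcal D^n$, and $(S,w)$ is independent of $\xi$. Given $\xi_i=0$, the point $z_i$ is the $i$th training example. Given $\xi_i=1$, it is independent of $(S,w)$. It follows that
$$\mathbb E\Big[\widehat{\mathcal L}(w;T)-\inf_{w'}\widehat{\mathcal L}(w';T)\Big]=\Delta\widehat{\mathcal L}+q\Gamma,\qquad \mathbb E\Big[\frac1n\sum_i(\xi_i-q)\,\ell(w,z_i)\Big]=q(1-q)\Gamma .$$
Let $p_i=\Pr[\xi_i=1\mid w,T,T']$ and $b_i=p_i-q$. In the second identity we may replace $\xi_i-q$ by $b_i$. Evaluating the supremum in $F_T(4b)$ at $w$ therefore gives
$$\mathbb E\,F_T(4b)\ge4q(1-q)\Gamma-\Delta\widehat{\mathcal L}-q\Gamma\ge q\Gamma-\Delta\widehat{\mathcal L}. \tag{12}$$

To bound the left side, condition on $(T,T')$. For every real $t$,
$$\log\mathbb E\,e^{t(\xi_i-q)}\le\min\big\{\tfrac12qt^2e^{|t|},\,|t|\big\}\le\tfrac12r^2t^2 .$$
Here we use the first term of the minimum when $|t|\le2/r^2$ and the second otherwise. So $\xi-q\mathbf 1$ is $r$-subgaussian. By Jensen's inequality, so is its conditional expectation $b$.

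With $(T,T')$ fixed, the event $E=\{p_i>r\}$ depends only on $w$. Privacy gives
$$\mathbb E[p_i\mathbf 1_E]=q\Pr[E\mid\xi_i=1]\le q\big(e^\epsilon\Pr[E\mid\xi_i=0]+\delta\big)\le r\Pr[E]+q\delta .$$
Since $-r\le b_i\le p_i$, we get $\mathbb E(|b_i|-r)_+\le q\delta$.

Apply Lemma 4.3 with $X=4b$ and $s=4r$, then apply Lemma 4.2 and average over $(T,T')$. This gives
$$\mathbb E\,F_T(4b)\le2\,\mathbb E_{\mathcal D}\,g+4q\delta.$$
Combining with (12) and dividing by $q$ proves the theorem with $C=2/q_0$. ∎

## 5 Consequences for Private Learning

Throughout this section, $\epsilon\le1$.

### 5.1 Private SCO via any private ERM algorithm

**Corollary 5.1.** Let $\mathcal W\subset\mathbb R^d$ be convex and compact, with Euclidean radius $M$. Let each $\ell(\cdot,z)$ be real-valued, convex and $L_z$-Lipschitz, with $L_z\le L$. Every $(\epsilon,\delta)$-DP algorithm satisfies
$$\Delta\mathcal L=O\big(\Delta\widehat{\mathcal L}+LM/\sqrt n+LM\delta\big).$$
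Suppose also that $\mathbb E_{\mathcal D}L_z^2\le G^2$ and that $\mathcal L(\cdot\,;\mathcal D)$ is $\mu$-strongly convex, where $\mu\ge0$. Then for $n\ge37$ and all $k\ge1$,
$$\Delta\mathcal L\le5\,\Delta\widehat{\mathcal L}+O\Big(k\min\Big\{\frac{GM}{\sqrt n},\frac{G^2}{\mu n}\Big\}+LM\,(2^{-k}+k\delta)\Big).$$

*Proof.* Subtract $\min_w\ell(w,z)$ and divide by $2LM$ to bring the loss into $[0,1]$. With $N$ examples and gradient second moment at most $G^2$, one-pass SGD has excess loss $O(GM/\sqrt N)$. If the population loss is $\mu$-strongly convex, it has excess loss $O(G^2/(\mu N))$ [Bub15, Section 6.1]. The first claim now follows from (3), taking $G=L$.

For $P\in\mathcal N_6(\mathcal D)$ we have $\mathbb E_PL_z^2\le6G^2$. Moreover, $\mathcal L(\cdot\,;P)$ is $\mu/6$-strongly convex, because $P-\mathcal D/6$ is a nonnegative measure. The second claim follows from Corollary 3.2. ∎

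The worst-case rate is that of [BFTT19]. What is new is that every private algorithm with optimal excess empirical loss attains it when $\delta\le n^{-1/2}$. For noisy gradient methods, generalization places no further condition on smoothness, step size, momentum or the number of passes. The algorithm also needs no knowledge of $G$ or $\mu$.

### 5.2 General losses and statistical models

Define $R_{\epsilon,\delta}$ in the same way as $R$, with the infimum restricted to $(\epsilon,\delta)$-DP learners. Let $\widehat R_{\epsilon,\delta}(\mathcal P;n)$ be the corresponding minimax value of $\Delta\widehat{\mathcal L}$. Let $\widehat R_{\epsilon,\delta}(n)$ be the optimal expected excess empirical loss of a private algorithm on worst-case datasets of size $n$.

**Corollary 5.2.** For any family $\mathcal P$, let $\mathcal P^+=\bigcup_{\mathcal D\in\mathcal P}\mathcal N_6(\mathcal D)$. For every $k\ge1$,
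$$R_{\epsilon,\delta}(\mathcal P;n)\le5\,\widehat R_{\epsilon,\delta}(\mathcal P;n)+4k\,R(\mathcal P^+;\lfloor n/37\rfloor)+10\cdot2^{-k}+33k\delta .$$
In the distribution-free case, for a universal constant $C$,
$$\max\big\{R(n),\,\widehat R_{\epsilon,\delta}(10n)\big\}\le R_{\epsilon,\delta}(n)\le C\big(R(n)+\widehat R_{\epsilon,\delta}(n)\big)+4\delta .$$

*Proof.* The upper bounds follow from Corollary 3.2 and from (3). The inequality $R(n)\le R_{\epsilon,\delta}(n)$ is immediate.

For the remaining inequality we use the resampling reduction of [BFTT19], with the following lemma of [BNSV15]. Run an $(\epsilon,\delta)$-DP algorithm, with $\epsilon\le1$, on $n$ draws with replacement from a dataset of size $m\ge2n$. The result is $\big(6\epsilon n/m,\ 4e^{6\epsilon n/m}\delta n/m\big)$-DP.

For $m=10n$, the resulting algorithm is $(\epsilon,\delta)$-DP. Its excess empirical loss equals the original learner's excess population loss at the empirical distribution. ∎

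Passing from $\mathcal P$ to $\mathcal P^+$ preserves support constraints and realizability. It multiplies any upper bound on the mean of a nonnegative function by at most six.

As an example without convexity, let $\mathcal W$ be finite. The exponential mechanism [MT07] has $\Delta\widehat{\mathcal L}\le2\log|\mathcal W|/(\epsilon n)$. Its standard analysis [KLN+11] adds the uniform convergence term $\sqrt{\log|\mathcal W|/n}$. Our theorems replace that term with the minimax risk of the problem at hand and, up to a logarithm, with the local minimax risk at $\mathcal D$.

## A Proof of Lemma 4.3

For a finite set $U\subset\mathbb R^m$, let $\omega(U)=\mathbb E\max_{u\in U}\langle\sigma,u\rangle$, where $\sigma$ is uniform on $\{\pm1\}^m$. Let $\omega_G(U)$ be the same quantity with a standard Gaussian vector in place of $\sigma$. We use two theorems, in which $C_1$ and $C_2$ are universal constants.

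- **Bernoulli theorem [BL14].** Each $u\in U$ can be written as $u'+u''$ in such a way that $\max_{u}\|u'\|_1\le C_1\omega(U)$ and $\omega_G(\{u'':u\in U\})\le C_1\omega(U)$.
- **Subgaussian comparison [Tal87].** If $X$ is $s$-subgaussian, then $\mathbb E\max_{u\in U}\langle X,u\rangle\le C_2\,s\,\omega_G(U)$.

**The case without offsets.** Suppose $U\subset[0,1]^m$. Replace each $u''$ by its projection onto $[0,1]^m$, and reset $u'=u-u''$. By the Sudakov–Fernique inequality, the Gaussian width does not increase. No $|u_i'|$ increases, and now $|u_i'|\le1$. Hence
$$\langle X,u'\rangle\le s\|u'\|_1+\sum_i(|X_i|-s)_+.$$
With $C_0=\max\{1,C_1(1+C_2)\}$, we obtain
$$\mathbb E\max_{u\in U}\langle X,u\rangle\le C_0\,s\,\omega(U)+\sum_i\mathbb E(|X_i|-s)_+. \tag{13}$$

**Tensorization.** We have $nF_T(x)=\sup_{v\in V}\{\langle x,v\rangle+c(v)\}$, where $V\subset[0,1]^n$ is the set of loss vectors on $T$ and $c$ is affine. Approximating $V$ by finite subsets, we may assume that $V$ is finite.

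Let $\mathbf X=(X^1,\dots,X^t)$ consist of $t$ independent copies of $X$. It is $s$-subgaussian in $\mathbb R^{nt}$. Partition $V^t$ into classes $U$ according to how often each element of $V$ occurs. There are at most $(t+1)^{|V|}$ classes. On each class, the total offset $\sum_{a\le t}c(v^a)$ is a constant $c_U$. Thus
$$\sum_{a=1}^tnF_T(X^a)=\max_U\Big\{c_U+\max_{u\in U}\langle\mathbf X,u\rangle\Big\}.$$

Because $X$ is bounded, changing one block $X^a$ changes each inner maximum by an amount bounded independently of $t$. By McDiarmid's inequality and a union bound, exchanging the expectation with the outer maximum costs $O(\sqrt{t\log t})$. Applying (13) to each class gives
$$tn\,\mathbb E\,F_T(X)\le\max_U\{c_U+C_0s\,\omega(U)\}+t\sum_{i=1}^n\mathbb E(|X_i|-s)_++O(\sqrt{t\log t}).$$
A maximum of expectations is at most the expectation of the maximum, so the first term on the right is at most $tn\,\mathbb E\,F_T(C_0s\sigma)$. Divide by $tn$ and let $t\to\infty$. ∎

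## B Optimality of Our Bounds

**The factor $e^\epsilon$ is necessary.** Let $\epsilon\ge\log2$ and $n\ge e^\epsilon$. We construct a problem with
$$R(n)\le e^{-\epsilon},\qquad \widehat R_{\epsilon,0}(n)\le2e^{-\epsilon},\qquad R_{\epsilon,0}(n)\ge\tfrac14 .$$

Let $\mathcal Z=\mathbb N\times[m]$, with $m$ large. There are two kinds of hypotheses. A threshold $t\in\mathbb N$ has loss $\mathbf 1\{x>t\}$ on the example $(x,j)$. A set $A\subseteq[m]$ with $|A|\ge m/4$ has loss $\mathbf 1\{j\in A\}$. The thresholds make $\phi$ identically zero. Returning the largest observed $x$ shows that $R(n)\le1/(n+1)$.

For private ERM, put each $j$ in $A$ independently, with probability $e^{-\epsilon}$ if $j$ occurs in the dataset and $1/2$ otherwise. If $|A|<m/4$, return $[m]$ instead. Replacing an example removes at most one occurring index and adds at most one. The likelihood ratio is therefore at most $(e^\epsilon/2)\cdot2$, and the algorithm is $(\epsilon,0)$-DP. Its expected empirical loss is $e^{-\epsilon}+o(1)$ as $m\to\infty$.

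Now run any $(\epsilon,0)$-DP learner on the uniform distribution over $\{x\}\times[m]$. By group privacy, its probability of returning a threshold $t\ge x$ is at most $e^{\epsilon n}$ times the same probability on one fixed dataset. This tends to zero as $x\to\infty$. Every other hypothesis has population loss at least $1/4$, so $R_{\epsilon,0}(n)\ge1/4$.

**The reweighting is necessary.** Corollary 5.2 fails if $\mathcal P^+$ is replaced by $\mathcal P$. Let $\mathcal W=\{\pm1\}$, $\mathcal Z=\{\pm1\}\times\{0,1\}$ and $\ell(w,(y,a))=\mathbf 1\{w\ne y\}$. For $s=\pm1$, let $\mathcal D_s$ produce the marked example $(s,1)$ with probability $n^{-7/8}$. Otherwise it produces $(y,0)$, where $\Pr[y=s]=\frac12+\frac1{10\sqrt n}$. Take $\mathcal P=\{\mathcal D_{-1},\mathcal D_1\}$ and $\epsilon=n^{-1/4}$.

One marked example reveals $s$, so $R(\mathcal P;\lfloor n/37\rfloor)=e^{-\Omega(n^{1/8})}$. The exponential mechanism gives $\widehat R_{\epsilon,0}(\mathcal P;n)=O(n^{-3/4})$.

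For an $(\epsilon,0)$-DP learner, replacing the marked examples by unmarked draws changes the output law by at most $n^{1/8}(e^\epsilon-1)=o(1)$ in total variation. Without marks, the two sample distributions are within total variation $1/2$, by Pinsker's inequality. So for some $s$, the learner returns $-s$ with probability at least $1/4-o(1)$. Hence $R_{\epsilon,0}(\mathcal P;n)=\Omega(n^{-1/2})$, which is polynomially larger than both $R(\mathcal P;\lfloor n/37\rfloor)$ and $\widehat R_{\epsilon,0}(\mathcal P;n)$.
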